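\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\amix}{\alpha_{\mathrm{mix}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\done}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{\Large\textbf{Sharp limits for subgroup recovery and oracle inference\\ in longitudinal trajectories with strongly mixing errors}}
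\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\Large \textbf{Abstract}}
\end{center}
Patients with a progressive disease often fall into a few latent subgroups, each with its own mean trajectory. Liu et al.\ (2021) state that, under strongly mixing errors, the subgroups can be recovered and their curves inferred as if the memberships were known. In this article we determine when these two goals can be reached. Suppose that $n$ subjects have about $m$ visits each, that the errors have $p$ moments and mixing coefficients $O(s^{-a})$, and that the curves have $r$ derivatives and are at $L_2$ distance at least $b$. Put $w=b^{2/(2r+1)}$ and $\delta=(mw)^{-a}$. For subgroups of comparable size, and for separations down to a logarithmic factor above $\min(n,m)^{-1/2}$, we prove three results. Exact recovery is possible if and only if $n\delta\to0$. The minimax squared error for the curves is of order $(nm)^{-2r/(2r+1)}+w\delta^{2-2/p}$. The normal limit of the undersmoothed oracle spline estimator with $J$ knots can be attained if and only if $nm\,\delta^{2-2/p}=o(J)$. For fixed $b$, oracle inference therefore survives at sample sizes for which no method recovers the memberships. One polynomial-time procedure attains all three limits without knowing $a$, $p$ or the number of subgroups.

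\section{Introduction}

\noindent Alzheimer's disease advances at very different speeds in different patients. To describe this variation, one can divide a cohort into subgroups whose cognitive scores follow a common curve, and then estimate each curve. Such cohorts have many more patients than visits. The one analyzed by \cite{Liu}, for instance, has 1253 patients and at most 13 visits per patient. The repeated measurements are also dependent, so a patient may look like a member of the wrong subgroup for a long stretch of time. It is natural to ask how large the number $n$ of subjects can be, relative to the number $m$ of visits, before such patients affect the conclusions.

\cite{Liu} apply the concave fusion method of \cite{MaHuang} to B-spline coefficients; see also \cite{ZhuQu}. They assume four moments and polynomial strong mixing. Their main results, Theorems 3 and 4, state that all memberships are recovered as $m\to\infty$ and that the estimated curves consequently have the oracle normal limit. Sufficient conditions for recovery in related curve models are given by \cite{VL17,VL20}, \cite{SWJ} and \cite{HSW}, the last under geometric mixing and at least six moments. For parametric panels, \cite{BM} assume that tails and mixing coefficients decay faster than any polynomial, and \cite{Chu} obtains oracle equivalence when a polynomial mixing exponent is large enough. \cite{DO} show that the oracle limit can survive some misclassification, for constant means and serially independent sub-exponential errors. Sharp recovery thresholds, logarithmic in $n$, are known for Gaussian mixtures \citep{Ndaoud}, and one of the same type was recently obtained for sparse longitudinal data \citep{Branch}. We know of no necessary and sufficient condition, for either recovery or oracle inference, under polynomial mixing.

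We supply both conditions, together with the minimax rate for the curves. They depend on
\begin{equation}\label{wdr}
w=b^{2/(2r+1)},\qquad \delta=(mw)^{-a},\qquad \rho=\delta^{1-1/p},
\end{equation}
where $b$ is the separation of the curves, $r$ their smoothness, $a$ the mixing exponent and $p$ the number of moments. Two smooth curves at distance $b$ may differ only on a time window of length about $w$. The errors can hide the membership of a subject throughout that window with probability about $\delta$. The hidden subjects can in turn move the subgroup mean by about $\rho$. We show that these effects are the only obstacles in the range we study. Exact recovery is possible precisely when $n\delta\to0$. The unknown memberships add $w\rho^2$ to the minimax squared error. Oracle inference is possible precisely when $\rho$ is negligible against the oracle standard error. For example, let $b$ be fixed, $p=4$ and $a=r=3$. Least squares assignment can then fail once $n\gg m^{9/7}$, even if the curves are known. Exact recovery is possible if and only if $n=o(m^3)$, and the oracle rate is attainable if and only if $n=O(m^{17/4})$.

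Our procedure compares two candidate subgroups by majority votes over separated time intervals, chosen to carry equal shares of the distance between the curves. Each observation then enters the final fit with a label computed from visits far away from it. Several ingredients are borrowed. Voting over blocks is the median-of-means principle, used for mixing data by \cite{LO} and for pairwise comparisons by \cite{LM}. Leaving out neighboring observations goes back to \cite{BCN}, and \cite{PW} split the time axis to separate clustering from testing. The low-rank initialization follows \cite{KK}. The lower bounds use the rare large atoms familiar from heavy-tailed mean estimation \citep{DLLO}.

Section \ref{model} states the model and Section \ref{est} defines the procedure. Section \ref{theory} contains the results, and Section \ref{disc} discusses their scope. All proofs are in the Supplementary Material.

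\section{Model}\label{model}

\noindent Subject $i$ is observed at times $0\le t_{i1}<\dots<t_{im_i}\le1$. As in \cite{Liu}, the responses follow
\begin{equation}
Y_{ij}=\beta_i(t_{ij})+\varepsilon_{ij},\qquad \beta_i=\alpha_{g_i},\qquad i=1,\dots,n,\quad j=1,\dots,m_i .
\end{equation}
The labels $g_i\in\{1,\dots,K\}$ are nonrandom. They define the subgroups $\cG_k=\{i:g_i=k\}$ and the partition $\cG=\{\cG_1,\dots,\cG_K\}$. The number $K$, the partition, the curves $\bal=(\alpha_1,\dots,\alpha_K)$ and the error distributions are unknown. The errors need not be stationary, and their distribution may vary with the subject.

All $m_i$ are at least $m$, and we write $N=nm$ and $M=\min(n,m)$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the $L_2[0,1]$ norm of a function, and $I\{\cdot\}$ is an indicator.

\section{Estimation}\label{est}

\noindent Let $\bB(t)=(B_1(t),\dots,B_S(t))^T$, $S=J+r$, be the B-splines of order $r$ with $J\ge1$ equally spaced interior knots, scaled to sum to $J^{1/2}$. Put $\bB_{ij}=\bB(t_{ij})$ and $\bX_i=(\bB_{i1},\dots,\bB_{im_i})^T$. Let $\bB^0$ and $\bX_i^0$ be the same objects with $d=\lceil M^{1/4}\rceil$ in place of $J$. The procedure uses a radius $\lambda>0$ and a lower bound $\pi_0$ on the subgroup proportions.

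\emph{Step 1 (initial curves).} Split the subjects into two halves by fair coin tosses, and do the following in each half. Compute the least squares coefficients $\bga_i^0$ of the responses of subject $i$ on $\bX_i^0$. Discard the $\lfloor\pi_0n/12\rfloor$ vectors of largest norm. Stack the others as rows of a matrix, and replace this matrix by its truncated singular value decomposition of rank at most $\lfloor1/\pi_0\rfloor$. Call a row \emph{dense} if at least $\pi_0n/5$ rows lie within distance $\lambda$ of it. Choose greedily a maximal set of dense rows with mutual distances above $4\lambda$. Its size is $\hat K$, and the splines with these coefficients are the initial curves $\tilde\alpha_1,\dots,\tilde\alpha_{\hat K}$.

Each curve of the second half takes the label of the nearest curve of the first half. In the next two steps, a subject is always treated with the initial curves of the half to which it does \emph{not} belong.

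\emph{Step 2 (votes).} Let $Q$ be the largest odd integer not exceeding $\min\{m\lambda^2,(\log m)^2\}$. For each pair $\{k,l\}$, cut $[0,1]$ into $24Q$ consecutive intervals, called \emph{cells}, with equal values of $\int(\tilde\alpha_k-\tilde\alpha_l)^2$. Group them into twelve consecutive \emph{blocks} of $2Q$ cells. Let $s_{kl}$ be the point between blocks 6 and 7.

For subject $i$, a cell votes for whichever of $\tilde\alpha_k$ and $\tilde\alpha_l$ has the smaller residual sum of squares on the visits in that cell. Ties are broken by the lexicographic order of the two coefficient vectors. A block votes with the majority of its $Q$ odd-numbered cells. The \emph{left verdict} is the majority of blocks 1, 3, 5, and the \emph{right verdict} is the majority of blocks 8, 10, 12.

\emph{Step 3 (refitting).} Let $v_{i,kl}(t)$ be the right verdict if $t\le s_{kl}$ and the left verdict if $t>s_{kl}$. Define
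\begin{equation}\label{fit}
\omega_{ik}(t)=\prod_{l\ne k}I\{v_{i,kl}(t)=k\},\qquad
\hat\bth_k=\arg\min_{\bth}\sum_{i,j}\omega_{ik}(t_{ij})(Y_{ij}-\bB_{ij}^T\bth)^2,
\end{equation}
and $\hat\alpha_k=\bB^T\hat\bth_k$. At most one $k$ has $\omega_{ik}(0)=1$. We call it $\hat g_i$, and put $\hat g_i=1$ if there is none. These labels give the partition $\hat\cG$ and the individual curves $\hat\beta_i=\hat\alpha_{\hat g_i}$. If any step is undefined, the output is arbitrary; the proofs show that this has probability $o(1)$.

The weight in (\ref{fit}) depends on $t$, so a subject may contribute to different curves at different times. This keeps the weight nearly uncorrelated with the error it multiplies.

\section{Theoretical properties}\label{theory}

\noindent Let $\hat\alpha_k^{or}$ be the oracle estimator, obtained from (\ref{fit}) with the weights $I\{g_i=k\}$. Its variance given the visit times is
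\begin{equation}\label{var}
\sigma_k^2(t)=N^{-2}\bB(t)^T\bG_k^{-1}\Big(\sum_{i\in\cG_k}\bX_i^T\boldsymbol\Sigma_i\bX_i\Big)\bG_k^{-1}\bB(t),\qquad \bG_k=N^{-1}\sum_{i\in\cG_k}\bX_i^T\bX_i,
\end{equation}
where $\boldsymbol\Sigma_i$ is the conditional covariance matrix of the errors of subject $i$. We measure the error of an estimator $\check\bal$ by
$\mathcal L(\check\bal,\bal)=\min_\pi\sum_k\|\check\alpha_{\pi(k)}-\alpha_k\|_2^2$.
The minimum is over permutations, and $\mathcal L=\infty$ if the number of curves is wrong.

\subsection{Asymptotic properties}

\noindent\textbf{Definition.} The strong mixing coefficient $\amix(s)$ of a sequence $(\xi_j)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $j$, all $A\in\sigma(\xi_{j'}:j'\le j)$ and all $A'\in\sigma(\xi_{j'}:j'\ge j+s)$.

Fix an integer $r\ge2$ and constants $p>2$, $a>p/(p-2)$, $\Lambda\ge p$ and $0<\pi_0<1/2$.

\medskip\noindent\textbf{Regularity conditions:}
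\begin{enumerate}
\item[(C1)] The subjects are independent and $m\le m_i\le\Lambda m$. The visit times of subject $i$ are the ordered values of $m_i$ independent draws from a distribution $F$ on $[0,1]$ with density between $1/\Lambda$ and $\Lambda$.
\item[(C2)] Given the visit times, $E\varepsilon_{ij}=0$, $E|\varepsilon_{ij}|^p\le\Lambda^p$, and $(\varepsilon_{ij})_j$ satisfies $\amix(s)\le\Lambda s^{-a}$.
\item[(C3)] Each $\alpha_k$ has $r$ continuous derivatives, and $\|\alpha_k^{(\nu)}\|_\infty\le\Lambda$ for $0\le\nu\le r$.
\item[(C4)] $\|\alpha_k-\alpha_l\|_2\ge b$ for $k\neq l$, and $|\cG_k|\ge\pi_0n$ for all $k$.
\item[(C5)] The eigenvalues of each $\boldsymbol\Sigma_i$ are at least $1/\Lambda$.
\end{enumerate}

For $p=4$, Condition (C2) allows every $a>2$, which is the range in \cite{Liu}. We impose it in chronological order and conditionally on the visit times. It implies an upper bound on the eigenvalues of $\boldsymbol\Sigma_i$. Condition (C5) is used only for the normal limit. The bounds $m_i\le\Lambda m$ and $|\cG_k|\ge\pi_0n$ are not assumed by \cite{Liu}; Proposition \ref{free} removes them for recovery at fixed separation.

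Let $\cP_K$ be the class of models with $K$ subgroups that satisfy (C1)--(C5). In Theorems \ref{T1}--\ref{T3} we assume
\begin{equation}\label{growth}
n,m\to\infty,\quad \log n\le m^{1/3},\quad b\le1,\quad \sqrt{(\log M)/M}=o(\lambda),\quad \lambda=o(b),\quad J^2=o(N).
\end{equation}
Thus $b$ may be fixed, or may tend to zero at any rate slower than $\sqrt{(\log M)/M}$. The quantities $w$, $\delta$ and $\rho$ are those of (\ref{wdr}).

Part (i) of each theorem holds uniformly over $\cP_K$ for $1\le K\le1/\pi_0$, after a suitable relabeling of the estimated subgroups. In part (ii) we assume $2\le K<1/\pi_0$ and $b\le b_0$, and the estimators may be randomized and may know $K$, $b$ and all the constants. The positive constants $b_0$, $c$ and $C$ depend only on $r,p,a,\Lambda,\pi_0$.

\begin{theorem}\label{T1}
(i) We have $P(\hat K=K)\to1$, $n^{-1}\sum_iI\{\hat g_i\ne g_i\}=O_p(\delta)$, and
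$P(\hat\cG\ne\cG)\le Cn\delta+o(1)$.

\noindent(ii) Every estimator $\check\cG$ satisfies $\sup_{\cP_K}P(\check\cG\ne\cG)\ge1-e^{-cn\delta}-o(1)$.
\end{theorem}

Exact recovery is therefore possible if and only if $n\delta\to0$, that is, $b\gg(n^{1/a}/m)^{r+1/2}$. Smoothness enters this threshold because it limits how short the window on which two curves differ can be. The next theorem concerns the curves, and it does not require $n\delta\to0$.

\begin{theorem}\label{T2}
(i) We have $\mathcal L(\hat\bal,\bal)=O_p(J/N+J^{-2r}+w\rho^2)$. The same bound holds for $\|\hat\beta_i-\beta_i\|_2^2$, for each $i$.

\noindent(ii) Conversely,
\[
\liminf\ \inf_{\check\bal}\ \sup_{\cP_K}P\Big\{\mathcal L(\check\bal,\bal)\ge c\big(N^{-2r/(2r+1)}+w\rho^2\big)\Big\}>0 .
\]
\end{theorem}

Taking $J\asymp N^{1/(2r+1)}$ shows that the minimax rate in probability is
\[
(nm)^{-2r/(2r+1)}+b^{2/(2r+1)}\big(m\,b^{2/(2r+1)}\big)^{-2a(1-1/p)},
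\]
with no logarithmic gap. The first term is the oracle rate. The second does not decrease with $n$, because it comes from a failure of identification. For individual curves, part (i) replaces the bound $O_p(J/m+J^{-2r})$ in Theorem 2 of \cite{Liu} by a pooled one.

\begin{theorem}\label{T3}
Fix $t\in[0,1]$ and suppose that $N/J^{2r+1}\to0$.

\noindent(i) If $N\rho^2/J\to0$, then $\hat\alpha_k(t)-\hat\alpha_k^{or}(t)=o_p(\sqrt{J/N})$ for all $k$, and
\begin{equation}\label{clt}
\Big(\frac{\hat\alpha_k(t)-\alpha_k(t)}{\sigma_k(t)}\Big)_{k=1}^K\ \xrightarrow{d}\ \mathcal N(\boldsymbol0,\boldsymbol I_K).
\end{equation}
(ii) If $N\rho^2/J$ does not tend to zero, then no estimator satisfies (\ref{clt}) uniformly over $\cP_K$, under any relabeling.
\end{theorem}

\subsection{Fixed separation}

\noindent Let $b\le b_0$ be fixed. By Theorems \ref{T1} and \ref{T2}, exact recovery and the oracle rate are attainable if and only if, respectively,
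\begin{equation}\label{fixed}
n=o(m^a)\qquad\text{and}\qquad n=O\big(m^{a(1-1/p)(2+1/r)-1}\big).
\end{equation}
The second exponent exceeds the first, since $a(1-2/p)>1$. Throughout the second range, Theorem \ref{T3}(i) applies to every $J$ with $N^{1/(2r+1)}\ll J\ll N^{1/2}$. Hence the oracle limit holds on a polynomial range of $n$ in which it cannot be deduced from exact recovery.

Theorem 3 of \cite{Liu} is stated without a restriction on $n$. For fixed $b$ and $K=2$, our lower bounds can be realized with stationary errors that are independent of the visit times and share one covariance function (see the remark after Lemma \ref{hard}). With $p=4$ these models satisfy the conditions of that paper. Its theorem therefore needs $n=o(m^a)$ if it is to hold uniformly over those conditions. With a robust procedure, this restriction is also sufficient for subgroups of any number and size.

\begin{proposition}\label{free}
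Assume (C1)--(C3), without the upper bound on $m_i$, and let the curves be at mutual distance at least a fixed $b>0$. If $m\to\infty$ and $n=o(m^a)$, then a procedure depending only on $(a,b,\Lambda)$ recovers $\cG$ with probability tending to one.
\end{proposition}

The last result shows that the least squares assignment rule does not reach this threshold. Its exponent, which is smaller than $a$, is the one arising in the Fuk--Nagaev inequality for mixing sequences \citep[Chapter 6]{Rio}.

\begin{proposition}\label{LS}
Suppose that $m\to\infty$ and $n/m^{a(p-1)/(a+p)}\to\infty$. There are models in $\cP_2$ with $b=1$ in which assigning each subject to the true curve with the smaller residual sum of squares misclassifies some subject with probability tending to one.
\end{proposition}

\section{Conclusions and discussions}\label{disc}

\noindent We have found the exact conditions for subgroup recovery and for oracle inference under polynomial mixing, and the minimax rate for the subgroup curves. Recovery is governed by the probability $\delta$ that a membership is hidden, and it does not depend on the number of moments. Estimation and inference are governed by the largest mean $\delta^{1-1/p}$ that the hidden subjects can carry.

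The results are asymptotic in $m$ and concern the worst case over a class, so the least favorable error distributions change with $m$. They are proved for the procedure of Section \ref{est} and not for the concave fusion estimator. The refit uses working independence. When $n\delta\to0$, refitting on $\hat\cG$ reproduces the oracle for any working covariance, but we have not treated other working covariances beyond that range. In our lower bound for the curves, the error distributions of two subgroups are mirror images of each other, and the rate may be faster if all subjects are known to share one error distribution. That question, and a data-driven choice of $\lambda$, remain open.

\section*{Supplementary Material}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{proposition}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
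\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We first analyze the initial curves and the votes, and then prove the results of Section \ref{theory}. The constants $c$ and $C$ may change from line to line, and inequalities are asserted for all sufficiently large $n$ and $m$. Put $\eta=m^{-1/3}$. By (\ref{growth}), $r\ge2$ and $a>1$,
\begin{equation}\label{orders}
w\ge m^{-1/5},\quad \delta\le m^{-4/5},\quad d^{-r}\le M^{-1/2},\quad \eta dQ\to0,\quad Q/\log m\to\infty,\quad Q=o(mb^2).
\end{equation}
We also use that $a(1-1/p)>1$.

\subsection{Consistency and convergence}

We need the following facts about splines \citep{deBoor}. Each $B_\nu$ lies between $0$ and $J^{1/2}$ and is supported on at most $r$ knot intervals, and $\|\bB(t)\|_2^2\asymp J$. Under (C3), each $\alpha_k$ is within $CJ^{-r}$ of a spline in the supremum norm. For $D=\bB^T\bth$,
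\begin{equation}\label{inv}
\|D\|_2\asymp\|\bth\|_2,\qquad \|D\|_\infty^2\le CJ\|D\|_2^2,\qquad \|D'\|_2\le CJ\|D\|_2 .
\end{equation}
The last two bounds follow from the equivalence of norms for polynomials on each knot interval. The same facts hold for $\bB^0$, with $d$ in place of $J$.

Let $F_i$ be the empirical distribution function of the times of subject $i$, and $F_{(k)}$ that of all times in subgroup $k$. Let $n_{i\nu}$ be the number of visits of subject $i$ in the support of $B_\nu$. Call the design \emph{regular} if
\begin{equation}\label{reg}
\max_i\|F_i-F\|_\infty\le\eta,\quad \max_k\|F_{(k)}-F\|_\infty\le(J^2N)^{-1/4},\quad \max_{i,\nu}n_{i\nu}\le C(m/J+\log N).
\end{equation}

\begin{lemma}\label{design}
The design is regular with probability tending to one. A regular design has the following properties.
\begin{enumerate}
\item[(a)] Every interval of length $u\ge4\Lambda\eta$ contains at least $mu/(2\Lambda)$ visits of each subject.
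\item[(b)] The eigenvalues of $\bX_i^{0T}\bX_i^0/m$ and of $\bG_k$ lie in $[c,C]$, and $\sum_in_{i\nu}\le CN/J$.
\item[(c)] For every interval $I$ and $D=\bB^{0T}\bth$, we have $m_i^{-1}\sum_{j:t_{ij}\in I}D(t_{ij})^2\ge\Lambda^{-1}\int_ID^2-C\eta d\|D\|_2^2$.
\end{enumerate}
\end{lemma}

\noindent Proof. By the Dvoretzky--Kiefer--Wolfowitz inequality, the first two bounds in (\ref{reg}) fail with probability at most $2n\exp(-2m^{1/3})+2K\exp(-2\pi_0N^{1/2}/J)\to0$. Each $n_{i\nu}$ is binomial with mean at most $Cm/J$, so the third follows from Chernoff's inequality and a union bound.

Part (a) and the bound on $\sum_in_{i\nu}$ follow directly from (\ref{reg}). For a function $\psi$ with total variation $\mathrm{TV}(\psi)$, integration by parts gives
\begin{equation}\label{koksma}
\Big|\int\psi\,d(F_i-F)\Big|\le\|F_i-F\|_\infty\mathrm{TV}(\psi),
\end{equation}
and likewise for $F_{(k)}$. By (\ref{inv}), the function equal to $D^2$ on $I$ and zero elsewhere has total variation at most $Cd\|D\|_2^2$. This proves (c). Taking $I=[0,1]$ gives the eigenvalue bounds, because $\eta d\to0$ and $J(J^2N)^{-1/4}\to0$.\done

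In the proofs of the upper bounds we condition on a regular design.

\begin{lemma}\label{mix}
The errors of each subject have the following properties.
\begin{enumerate}
\item[(a)] Let $\xi$ depend on the errors up to index $j$, and $\xi'$ on those from index $j+s$ on. If $p_1,p_2\in(1,\infty]$ and $1/p_1+1/p_2<1$, then $|\mathrm{Cov}(\xi,\xi')|\le8\amix(s)^{1-1/p_1-1/p_2}\|\xi\|_{L_{p_1}}\|\xi'\|_{L_{p_2}}$.
\item[(b)] There is $q\in(2,p)$ such that, for nonrandom $x_j$ and any set $\mathcal I$ of consecutive indices,
\[
E\Big(\sum_jx_j\varepsilon_{ij}\Big)^2\le C\sum_jx_j^2,\qquad E\Big|\sum_{j\in\mathcal I}x_j\varepsilon_{ij}\Big|^q\le C|\mathcal I|^{q/2}\max_j|x_j|^q .
\]
\item[(c)] Let $L$ binary variables depend on successive index intervals that are at least $s$ apart. Their joint law is within $2L\amix(s)$, in total variation, of the product of their marginal laws.
\end{enumerate}
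\end{lemma}

\noindent Proof. Part (a) is Davydov's inequality \citep[Appendix III]{HH}. It gives $|E\varepsilon_{ij}\varepsilon_{i,j+s}|\le Cs^{-a(1-2/p)}$, which is summable, and hence the first bound in (b). Theorem 4.1 of \cite{SY} states that a centered sequence with $\amix(s)\le\Lambda s^{-a}$ satisfies $E|\xi_1+\dots+\xi_L|^q\le CL^{q/2}\max_j\|\xi_j\|_{L_p}^q$ if $2<q<p$ and $a\ge pq/\{2(p-q)\}$. The last condition holds for $q$ close to 2, which gives the second bound.

For (c), replace the last variable by an independent copy. Splitting an event according to the two values of that variable shows that its probability changes by at most $2\amix(s)$. Now repeat with the remaining variables.\done

\subsubsection{Consistency of the initial curves}

Call the initial curves of one half \emph{accurate} if there are $K$ of them and, after relabeling,
\begin{equation}\label{acc}
\|\tilde\alpha_k-\alpha_k\|_2\le C\lambda,\qquad \sum_j\{\tilde\alpha_k(t_{ij})-\alpha_k(t_{ij})\}^2\le Cm\lambda^2\quad\text{for all }i,k .
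\end{equation}

\begin{proposition}\label{init}
With probability tending to one, the initial curves of both halves are accurate, and Step 1 matches their labels correctly.
\end{proposition}

\noindent Proof. With probability tending to one, each half has at least $\pi_0n/3$ members of each subgroup. Condition on such a split and consider one half. Choose $\bth_k^0$ with $\|\alpha_k-\bB^{0T}\bth_k^0\|_\infty\le Cd^{-r}$. Then $\|\bth_k^0\|_2\le C$ and $\|\bth_k^0-\bth_l^0\|_2\ge cb$ for $k\ne l$. By Lemmas \ref{design}(b) and \ref{mix}(b),
\[
\bga_i^0=\bth_{g_i}^0+\boldsymbol u_i+\be_i,\qquad \|\boldsymbol u_i\|_2\le CM^{-1/2},\qquad \|E\be_i\be_i^T\|_\op\le C/m,
\]
where the $\boldsymbol u_i$ are nonrandom and the $\be_i$ are independent and centered.

Since $P(\|\be_i\|_2>1)\le Cd/m\to0$, only $o_p(n)$ of the vectors $\bga_i^0$ have norm above a suitable constant. With probability tending to one they are all discarded, and then $\|\be_i\|_2\le C_1$ for every retained subject, where $C_1$ is a constant.

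The matrix Chernoff inequality \citep[Theorem 5.1.1]{Tropp} states that independent positive semidefinite matrices $\boldsymbol W_i$ of size $d+r$ and norm at most $L$ satisfy $E\|\sum\boldsymbol W_i\|_\op\le2\|\sum E\boldsymbol W_i\|_\op+L\log(d+r)$. For $\boldsymbol W_i=\be_i\be_i^TI\{\|\be_i\|_2\le C_1\}$, the right side is at most $C(n/m+\log M)\le Cn(\log M)/M$.

Let $\boldsymbol\Gamma$ and $\boldsymbol\Theta$ have rows $\bga_i^0$ and $\bth_{g_i}^0$, for the retained subjects. We have shown that $\|\boldsymbol\Gamma-\boldsymbol\Theta\|_\op^2=O_p\{n(\log M)/M\}=o_p(n\lambda^2)$. As $\boldsymbol\Theta$ has rank at most $K\le1/\pi_0$, the truncation $\hat{\boldsymbol\Gamma}$ satisfies $\|\hat{\boldsymbol\Gamma}-\boldsymbol\Theta\|_\op\le2\|\boldsymbol\Gamma-\boldsymbol\Theta\|_\op$. The matrix $\hat{\boldsymbol\Gamma}-\boldsymbol\Theta$ has rank at most $2/\pi_0$, so its squared Frobenius norm is also $o_p(n\lambda^2)$. Hence all but $o_p(n)$ rows of $\hat{\boldsymbol\Gamma}$ are within $\lambda/2$ of their own $\bth_k^0$.

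Each subgroup retains at least $\pi_0n/4$ rows. With probability tending to one, there is therefore a dense row within $\lambda/2$ of each $\bth_k^0$, and every dense row is within $3\lambda/2$ of some $\bth_k^0$. Since $\lambda=o(b)$, the greedy choice selects exactly one row near each $\bth_k^0$. The bounds (\ref{acc}) now follow from (\ref{inv}) and Lemma \ref{design}(b), and $\lambda=o(b)$ makes the matching correct.\done

\subsubsection{Accuracy of the votes}

Fix one half. In this subsection we also condition on the coin tosses and on the data of the other half, whose initial curves we assume to be accurate and label as in (\ref{acc}). The cells are then nonrandom. The subjects of the fixed half remain independent and satisfy (C2). Put
\[
\Delta_{kl}=\alpha_k-\alpha_l,\qquad w_{kl}=\|\Delta_{kl}\|_2^{2/(2r+1)},\qquad \delta_{kl}=(mw_{kl})^{-a},
\]
so that $w\le w_{kl}\le C$ and $\delta_{kl}\le\delta$.

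\begin{proposition}\label{votes}
We have $\|\Delta_{kl}\|_\infty\le Cw_{kl}^r$, and each block for the pair $\{k,l\}$ has length at least $cw_{kl}$. If $g_i=k$, each of the two verdicts for this pair equals $l$ with probability at most $C\delta_{kl}$.
\end{proposition}

\noindent Proof. On an interval of length $u\le1$, the function $\Delta_{kl}$ is within $Cu^r$ of a polynomial of degree less than $r$. The supremum of such a polynomial on the interval is at most $Cu^{-1/2}$ times its $L_2$ norm there. Thus $\|\Delta_{kl}\|_\infty\le C(u^{-1/2}\|\Delta_{kl}\|_2+u^r)$, and $u=\min(1,w_{kl})$ gives the first claim.

Let $D=\tilde\alpha_k-\tilde\alpha_l$, so that $\|D-\Delta_{kl}\|_2\le C\lambda=o(b)$. A block carries $1/12$ of $\int D^2$, and therefore at least $1/16$ of $\int\Delta_{kl}^2=w_{kl}^{2r+1}$. By the first claim its length is at least $cw_{kl}$.

For a cell $I$, let $\sum_I$ denote summation over the visits of subject $i$ in $I$, and put $V_I=\sum_ID^2$ and $e=\alpha_k-\tilde\alpha_k$. Lemma \ref{design}(c) and (\ref{orders}) give $V_I\ge cmb^2/Q$. By (\ref{acc}), at most $CQ\lambda^2/b^2=o(Q)$ cells have $\sum_Ie^2>V_I/16$. Call the other cells \emph{ordinary}. In an ordinary cell, the Cauchy--Schwarz inequality gives
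\[
\sum\nolimits_I(Y-\tilde\alpha_l)^2-\sum\nolimits_I(Y-\tilde\alpha_k)^2=V_I+2\sum\nolimits_ID(e+\varepsilon)\ge V_I/2+2\sum\nolimits_ID\varepsilon .
\]
By Lemma \ref{mix}(b) and Chebyshev's inequality, an ordinary cell votes for $l$ with probability at most $\epsilon=CQ/(mb^2)=o(1)$.

A block votes for $l$ only if at least $Q/3$ of its ordinary voting cells do so. By (\ref{inv}), every cell has length at least $c/(dQ)$. By Lemma \ref{design}(a), successive voting cells are therefore separated by at least $m^{2/3}$ visits. Lemma \ref{mix}(c) shows that a block votes for $l$ with probability at most
\[
2^Q\epsilon^{Q/3}+2Q\Lambda m^{-2a/3}\le m^{-a/2},
\]
where we used $Q/\log m\to\infty$ and $Q\le(\log m)^2$. A wrong verdict needs two wrong blocks out of three. Any two of these blocks are separated by a whole block, and so by at least $cmw_{kl}$ visits. The probability is thus at most $3\{m^{-a}+C(mw_{kl})^{-a}\}\le C\delta_{kl}$.\done

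Let $\zeta_i$ be the indicator that subject $i$ has a wrong verdict in some pair containing $g_i$. Then
\begin{equation}\label{zeta}
E\zeta_i\le C\delta,\qquad\text{and}\qquad \zeta_i=0\ \text{ implies }\ \omega_{ik}(t)=I\{g_i=k\}\text{ for all }k,t .
\end{equation}
Fix $k$ and put
\[
z_{ij}=\big[\omega_{ik}(t_{ij})-I\{g_i=k\}\big]\{Y_{ij}-\alpha_k(t_{ij})\}.
\]
We shall use two consequences of Lemma \ref{design}(b). For any numbers $x_{ij}$,
\begin{equation}\label{proj}
\Big\|N^{-1}\sum_{i,j}\bB_{ij}x_{ij}\Big\|_2^2\le\frac CN\sum_{i,j}x_{ij}^2,\qquad \Big|N^{-1}\sum_{i,j}B_\nu(t_{ij})x_{ij}\Big|\le CJ^{-1/2}\max_{i,j}|x_{ij}| .
\end{equation}

\begin{lemma}\label{rem}
Let $\bR=N^{-1}\sum_i\sum_j\bB_{ij}z_{ij}$, where $i$ runs over the fixed half. Then
\[
\|E\bR\|_2^2\le Cw\rho^2,\qquad \max_\nu|ER_\nu|\le CJ^{-1/2}\rho,\qquad \max_\nu\mathrm{Var}(R_\nu)=o(1/N).
\]
Moreover, $E\|N^{-1}\sum_i\zeta_i\bX_i^T\bX_i\|_\op=o(1)$. These bounds are uniform in the conditioning.
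\end{lemma}

\noindent Proof. If $K=1$, all these quantities vanish, so let $K\ge2$. Since $a>1$ and $w\le w_{kl}\le C$, Proposition \ref{votes} gives
\begin{equation}\label{small}
\delta_{kl}\big(\|\Delta_{kl}\|_\infty+\|\Delta_{kl}\|_\infty^2\big)\le C\delta_{kl}w_{kl}\le C\delta w .
\end{equation}

\emph{Mean.} If $g_i=l\ne k$, then $\omega_{ik}$ vanishes identically outside an event of probability at most $C\delta_{kl}$. By (\ref{small}) and $E\varepsilon_{ij}=0$, every subject satisfies
\[
|Ez_{ij}|\le C\delta w+|E\{\omega_{ik}(t_{ij})\varepsilon_{ij}\}| .
\]
Blocks 6 and 7 do not vote. Hence $v_{i,kl}(t_{ij})$ uses only visits on one side of $t_{ij}$, at distance at least $u=cw+\min_{l'\ne k}|t_{ij}-s_{kl'}|$. We can therefore write $\omega_{ik}(t_{ij})=\xi\xi'$, where the indicator $\xi$ depends on the errors at times up to $t_{ij}-u$, and the indicator $\xi'$ on those from $t_{ij}+u$ on. By Lemmas \ref{design}(a) and \ref{mix}(a),
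\[
|E(\xi\varepsilon_{ij}\xi')|\le|\mathrm{Cov}(\xi\varepsilon_{ij},\xi')|+|\mathrm{Cov}(\xi,\varepsilon_{ij})|\le C(mu)^{-a(1-1/p)}\le C\rho w/u .
\]
The last step uses $u\ge cw$ and $a(1-1/p)>1$. As $\delta\le\rho$, we conclude that
\[
|Ez_{ij}|\le C\psi(t_{ij}),\qquad \psi(t)=\rho\sum_{l\ne k}\frac{w}{w+|t-s_{kl}|}.
\]
Here $\psi\le C\rho$, $\int\psi^2\le Cw\rho^2$ and $\mathrm{TV}(\psi^2)\le C\rho^2$. By (\ref{koksma}) and $\eta\le w$, we get $\sum_j\psi(t_{ij})^2\le Cmw\rho^2$. Both bounds on the mean now follow from (\ref{proj}).

\emph{Variance.} Split $\sum_jB_\nu(t_{ij})z_{ij}$ into the part containing $\alpha_{g_i}-\alpha_k$ and the part containing the errors. By (\ref{small}), the first part has second moment at most $C\delta wJn_{i\nu}^2$. The points $s_{kl}$ cut $[0,1]$ into at most $K$ nonrandom intervals $I$ on which $\omega_{ik}$ is constant. The second part is thus bounded by a sum of at most $K$ terms $\zeta_i|\sum_{j:t_{ij}\in I}B_\nu(t_{ij})\varepsilon_{ij}|$. By H\"older's inequality and Lemma \ref{mix}(b), its second moment is at most $C\delta^{1-2/q}Jn_{i\nu}$. Independence of the subjects, $n_{i\nu}\le\Lambda m$ and $\sum_in_{i\nu}\le CN/J$ give
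\[
\mathrm{Var}(R_\nu)\le C\{(mw)^{1-a}+\delta^{1-2/q}\}/N=o(1/N).
\]

\emph{Gram matrix.} The norm of $N^{-1}\sum_i\zeta_i\bX_i^T\bX_i$ is at most its largest row sum. This is at most $\max_\nu T_\nu$, where $T_\nu=(J/N)\sum_i\zeta_in_{i\nu}$. We have $ET_\nu\le C\delta$, and by (\ref{reg}),
\[
E\max_\nu(T_\nu-ET_\nu)^2\le C\delta\frac{J^2}{N^2}\sum_{i,\nu}n_{i\nu}^2\le C\delta\Big(\frac Jn+\frac{J^2\log N}{N}\Big).
\]
The right side tends to zero, because $\delta\le m^{-4/5}$, $J^2\le N$ and $\log N\le2m^{1/3}$.\done

\subsection{Proof of the Theorems}

\subsubsection{Upper bounds}

By Lemma \ref{design} and Proposition \ref{init}, the events on which we conditioned have probability tending to one. We apply (\ref{zeta}) and Lemma \ref{rem} to each half separately, and use Markov's inequality conditionally. This does not require the contributions of the two halves to be independent.

\medskip\noindent\emph{Proof of Theorem \ref{T1}(i).} Proposition \ref{init} gives $P(\hat K=K)\to1$. The other claims follow from $I\{\hat g_i\ne g_i\}\le\zeta_i$ and (\ref{zeta}).\done

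\noindent\emph{Proof of Theorem \ref{T2}(i).} Fix $k$. Choose $\bth_k$ such that $f_k=\alpha_k-\bB^T\bth_k$ has $\|f_k\|_\infty\le CJ^{-r}$, and put
\[
\hat\bG_k=\frac1N\sum_{i,j}\omega_{ik}(t_{ij})\bB_{ij}\bB_{ij}^T,\quad
\bU=\frac1N\sum_{i\in\cG_k}\sum_j\bB_{ij}\varepsilon_{ij},\quad
\bA=\frac1N\sum_{i,j}\omega_{ik}(t_{ij})\bB_{ij}f_k(t_{ij}).
\]
By (\ref{zeta}) and Lemma \ref{rem}, $\|\hat\bG_k-\bG_k\|_\op=o_p(1)$. So the eigenvalues of $\hat\bG_k$ lie in $[c,C]$ with probability tending to one. Let $\bR^{(1)}$ and $\bR^{(2)}$ be the vectors of Lemma \ref{rem} for the two halves. The normal equations of (\ref{fit}) read
\begin{equation}\label{expand}
\hat\bth_k-\bth_k=\hat\bG_k^{-1}\big(\bU+\bA+\bR^{(1)}+\bR^{(2)}\big).
\end{equation}
Lemmas \ref{design}(b) and \ref{mix}(b) give $EU_\nu^2\le C/N$, and (\ref{proj}) gives $\|\bA\|_2^2\le CJ^{-2r}$. By Lemma \ref{rem}, each of the last two terms has squared norm $O_p(w\rho^2+J/N)$. The bound on $\mathcal L$ follows from (\ref{inv}). The bound for $\hat\beta_i$ follows because $P(\hat g_i\ne g_i)\to0$.\done

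\noindent\emph{Proof of Theorem \ref{T3}(i).} We use the theorem of \cite{DMS}. If a positive definite matrix has bandwidth at most $r$ and eigenvalues in a fixed compact subset of $(0,\infty)$, then the $(\nu,\nu')$ entry of its inverse is at most $Ce^{-c|\nu-\nu'|}$ in absolute value, whatever the dimension.

Put $\bc=\bG_k^{-1}\bB(t)$ and $\hat\bc=\hat\bG_k^{-1}\bB(t)$, and choose $\nu_t$ with $B_{\nu_t}(t)>0$. With probability tending to one,
\begin{equation}\label{decay}
|c_\nu|+|\hat c_\nu|\le CJ^{1/2}e^{-c|\nu-\nu_t|},\qquad |\hat c_\nu-c_\nu|\le CJ^{1/2}\|\hat\bG_k-\bG_k\|_\op^{1/2}e^{-c|\nu-\nu_t|/2}.
\end{equation}
The second bound is the geometric mean of the first and of $\|\hat\bc-\bc\|_2\le CJ^{1/2}\|\hat\bG_k-\bG_k\|_\op$.

By (\ref{proj}), $\max_\nu|A_\nu|\le CJ^{-r-1/2}=o(N^{-1/2})$. By Lemma \ref{rem} and $N\rho^2/J\to0$, the conditional means of $|R_\nu^{(1)}|$ and $|R_\nu^{(2)}|$ are $o(N^{-1/2})$, uniformly in $\nu$. Also $E|U_\nu|\le CN^{-1/2}$. Summing these bounds against the geometric weights in (\ref{decay}), we obtain from (\ref{expand})
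\[
\hat\alpha_k(t)-\alpha_k(t)=\bc^T\bU+o_p(\sqrt{J/N}).
\]
In the same way, $\hat\alpha_k^{or}(t)-\alpha_k(t)=\bc^T\bU+O(J^{-r})$. This proves the oracle equivalence.

The variance of $\bc^T\bU$ is $\sigma_k^2(t)$. It is of exact order $J/N$, by (C5) and Lemmas \ref{design}(b) and \ref{mix}(b). Write $\bc^T\bU=\sum_{i\in\cG_k}W_i$, where the variables $W_i=N^{-1}\sum_\nu c_\nu\sum_jB_\nu(t_{ij})\varepsilon_{ij}$ are independent and centered. Jensen's inequality, (\ref{decay}) and Lemma \ref{mix}(b) give
\[
\sum_i\frac{E|W_i|^q}{\sigma_k^q(t)}\le C\Big(\frac JN\Big)^{q/2}\sum_\nu e^{-c|\nu-\nu_t|}\sum_in_{i\nu}^{q/2}\le C\Big(\frac JN\max_{i,\nu}n_{i\nu}\Big)^{q/2-1}.
\]
By (\ref{reg}), the last bracket is $O(1/n+J\log N/N)=o(1)$. Lyapunov's theorem gives the normal limit, uniformly over regular designs. The leading terms for different subgroups are independent given the design, which yields (\ref{clt}).\done

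\subsubsection{Lower bounds}

One construction serves for all three theorems. Fix $t\in[0,1]$, take $m_i=m$, and let $F$ be uniform. Let $\varphi_0$ be a smooth even function supported on $[-1,1]$, with $0\le\varphi_0\le1$ and $\varphi_0(0)=1$. Put
\[
v=C_0w,\quad \varphi(\cdot)=\varphi_0\{(\cdot-t)/v\},\quad h=c_0v^r,\quad L=4mv,\quad x=L^{-a},\quad H=x^{-1/p}/4 .
\]
First choose $c_0\le1/8$ so that $Kc_0\max_{\nu\le r}\|\varphi_0^{(\nu)}\|_\infty\le\Lambda$. If $v\le1/2$, then $\|\varphi\|_2^2\ge v\int_0^1\varphi_0^2$, so we can next choose $C_0\ge1$ such that $h\|\varphi\|_2\ge b$. Finally choose $b_0\le1/K$ so small that $b\le b_0$ implies $v\le1/2$. Then
\begin{equation}\label{sizes}
x\asymp\delta,\qquad xH\asymp\rho,\qquad xH/h\le C/(mw^{r+1})\le C/(mb^2)\to0 .
\end{equation}

For $\iota\in\{0,1\}$, give each subject an independent variable $\xi_i$ as follows. In subgroup 2,
\[
P\Big(\xi_i=\frac h{1-x}\Big)=1-x,\qquad P(\xi_i=H)=\frac{(1+\iota)x}2,\qquad P(\xi_i=-H)=\frac{(1-\iota)x}2 .
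\]
In subgroup 1, $-\xi_i$ has this law. In subgroup $k\ge3$, $\xi_i=kh$. Let $Z_{ij}$ be independent random signs, with $\xi$, $Z$ and the times independent, and set
\[
Y_{ij}=\xi_i\varphi(t_{ij})+Z_{ij}.
\]
Call a subject \emph{crowded} if it has more than $L$ visits in the support of $\varphi$. For a crowded subject, use $E\xi_i$ instead of $\xi_i$ in this formula. The subgroup curves are
\begin{equation}\label{curves}
\alpha_2=-\alpha_1=(h+\iota xH)\varphi,\qquad \alpha_k=kh\varphi\quad(k\ge3).
\end{equation}
Let $\Pi_\iota$ be the law obtained when the labels $g_i$ are drawn independently and uniformly from $\{1,\dots,K\}$.

\begin{lemma}\label{hard}
With probability tending to one, the labels drawn give a model in $\cP_K$ and no subject is crowded. The total variation distance between the laws of the data under $\Pi_0$ and $\Pi_1$ tends to zero.
\end{lemma}

\noindent Proof. The subgroup sizes satisfy (C4) with probability tending to one, since $1/K>\pi_0$. Smoothness and separation follow from the choice of constants and (\ref{sizes}). The signs give (C5). In subgroups 1 and 2 we have $\|\xi_i\|_{L_p}\le2h+1/4\le1/2$, so all errors have $L_p$ norm at most $2\le\Lambda$.

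Only uncrowded subjects of subgroups 1 and 2 have dependent errors. Fix the times of such a subject, and let $A$ and $A'$ be past and future events at lag $s$. They are independent given $\xi_i$, so
\[
|P(A\cap A')-P(A)P(A')|=|\mathrm{Cov}\{P(A\mid\xi_i),P(A'\mid\xi_i)\}|\le x .
\]
The inequality holds because each conditional probability is constant outside an event of probability $x$, and thus has variance at most $x$. If $s\ge L$, the past and the future cannot both contain a visit in the support of $\varphi$, and the covariance is zero. Hence $\amix(s)\le L^{-a}I\{s<L\}\le s^{-a}$, which gives (C2).

On a regular design each subject has at most $m(2v+2\eta)\le L$ visits in the support of $\varphi$, so none is crowded. The data are then a fixed function of $\xi$, $Z$ and the times. Under $\Pi_\iota$ we have $P(\xi_i=H)=P(\xi_i=-H)=x/K$, and the other atoms of $\xi_i$ do not involve $\iota$. So the joint law of $\xi$, $Z$ and the times is the same for $\iota=0$ and $\iota=1$.\done

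\noindent\emph{Remark.} For fixed $b\le1/8$ and $K=2$, the same construction works with $\varphi\equiv1$, $h=b$ and $L=m$. No subject is then crowded, whatever the value of $n$. The errors are stationary and independent of the times. Their covariance function is the same in both subgroups, because the two laws of $\xi_i$ are mirror images.

\medskip\noindent\emph{Proof of Theorem \ref{T1}(ii).} Work under $\Pi_0$ and reveal $\xi$, $Z$ and the times to the estimator. These determine the label of every subject with $|\xi_i|\ne H$. The number $T$ of other subjects is binomial with parameters $n$ and $2x/K$, and their labels are conditionally independent and uniform on $\{1,2\}$. With probability tending to one, no subject is crowded and each of subgroups 1 and 2 has a member with $|\xi_i|\ne H$. The $2^T$ labelings then give distinct partitions. Therefore
\[
\Pi_0(\check\cG=\cG)\le E2^{-T}+o(1)=(1-x/K)^n+o(1)\le e^{-cn\delta}+o(1).
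\]
By Lemma \ref{hard}, $\Pi_0$ is within $o(1)$ of a mixture of members of $\cP_K$, and the claim follows.\done

\noindent\emph{Proof of Theorem \ref{T2}(ii).} The function $\mathcal L^{1/2}$ is a metric on unordered $K$-tuples of curves. In this metric, the two tuples in (\ref{curves}) are at distance at least $xH\|\varphi\|_2\ge cw^{1/2}\rho$. No estimate is closer than half this distance to both. By Lemma \ref{hard}, any estimator has $\mathcal L\ge cw\rho^2$ with probability at least $1/2-o(1)$ under some member of $\cP_K$.

For the other term, take known memberships and independent standard normal errors, which satisfy (C2) because $\Lambda\ge p$. Let $\alpha_k\equiv k/K$ for $k\ge2$, and let $\alpha_1$ be any function whose derivatives of orders $0,\dots,r$ are continuous and bounded by $1/K$. When $\mathcal L<1/(2K)^2$, the estimated curve of smallest norm is the one matched to $\alpha_1$. The problem thus contains ordinary nonparametric regression with at most $N$ observations. For that problem, every estimator has squared $L_2$ error at least $cN^{-2r/(2r+1)}$ with worst-case probability bounded away from zero \citep{Stone}. The larger of the two lower bounds is at least half their sum.\done

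\noindent\emph{Proof of Theorem \ref{T3}(ii).} Pass to a subsequence on which $N\rho^2/J$ is bounded away from zero, and suppose that $\check\bal$ satisfies (\ref{clt}) uniformly over $\cP_K$. By Lemma \ref{hard}, it then satisfies (\ref{clt}) under $\Pi_0$ and under $\Pi_1$. On regular designs $\sigma_k(t)\asymp\sqrt{J/N}$. By (\ref{sizes}), it follows that $\sigma_k(t)=o(h)$ and $xH/\sigma_1(t)\ge\kappa$ for some $\kappa>0$.

The value $\alpha_1(t)=-h-\iota xH$ lies at least $2h$ below the other values $\alpha_k(t)$. With probability tending to one, the statistic $T=\min_k\check\alpha_k(t)$ is therefore the estimate matched to $\alpha_1(t)$. Hence
\[
\Pi_0(T\le-h)\to1/2,\qquad \liminf\Pi_1(T\le-h)\ge\Phi(\kappa)>1/2,
\]
where $\Phi$ is the standard normal distribution function. Since $T$ does not depend on the relabeling, this contradicts Lemma \ref{hard}.\done

\subsection{Proof of Propositions \ref{free} and \ref{LS}}

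\noindent\emph{Proof of Proposition \ref{free}.} Here the constants may depend on $b$. Cut $[0,1]$ into $\lceil10\Lambda/b\rceil$ equal intervals, and cut each of these into $2Q_0$ equal cells, where $Q_0=2\lceil a\rceil+1$. On each interval, let $\tilde\beta_i$ be the median of the $Q_0$ averages of $Y_{ij}$ over the odd-numbered cells. Put subjects $i$ and $i'$ together when $\|\tilde\beta_i-\tilde\beta_{i'}\|_2\le b/2$.

As $n=o(m^a)$, the first bound in (\ref{reg}) holds with probability tending to one. Each cell then contains at least $cm$ visits of each subject. By Lemma \ref{mix}(b), the average error in a cell exceeds $b/10$ in absolute value with probability at most $C/m$. By Lemma \ref{mix}(c), this happens in a majority of the $Q_0$ cells with probability at most $Cm^{-a}$. Each $\beta_i$ varies by at most $b/10$ on an interval. Outside an event of probability $Cnm^{-a}+o(1)$, we therefore have $\|\tilde\beta_i-\beta_i\|_\infty\le b/5$ for all $i$. The distances are then at most $2b/5$ within subgroups and at least $3b/5$ between them.\done

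\noindent\emph{Proof of Proposition \ref{LS}.} Take $m_i=m$, $\alpha_1\equiv0$, $\alpha_2\equiv1$ and $|\cG_1|=\lfloor n/2\rfloor$. Put $L=\lceil m^{p/(a+p)}\rceil$ and $\varepsilon_{ij}=Z_{ij}+\xi_{i,\lceil j/L\rceil}$. Here all variables on the right are independent, the $Z_{ij}$ are random signs, and each $\xi_{i\nu}$ equals $\pm L^{a/p}$ with probability $L^{-a}/2$ each and is zero otherwise. Then $\|\varepsilon_{ij}\|_{L_p}\le2$. The past and the future share at most one variable $\xi_{i\nu}$, so the argument of Lemma \ref{hard} gives $\amix(s)\le L^{-a}I\{s<L\}$. The model thus belongs to $\cP_2$.

With probability at least $cmL^{-1-a}\ge cm^{-a(p-1)/(a+p)}$, some $\xi_{i\nu}$ with $\nu\le m/L$ is nonzero. Condition on the absolute values of all the $\xi_{i\nu}$. The first nonzero one is positive with probability $1/2$, and it then contributes $L^{1+a/p}\ge m$ to $\sum_j\varepsilon_{ij}$. Independently, the rest of the sum is nonnegative with probability at least $1/2$, by symmetry. If both events occur, a member of $\cG_1$ has average response at least 1 and is assigned to $\alpha_2$. The subjects are independent, so the probability of no error is at most $\exp\{-cnm^{-a(p-1)/(a+p)}\}\to0$.\done

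\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.47037(2026)]{Branch} arXiv:2612.47037 (2026). When is branching structure learnable? Detection and assignment thresholds from sparse longitudinal data. Preprint.
\bibitem[Bonhomme and Manresa(2015)]{BM} Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\bibitem[Burman et al.(1994)]{BCN} Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. \emph{Biometrika} 81, 351--358.
\bibitem[Chu(2017)]{Chu} Chu, B. (2017). Composite quasi-likelihood estimation of dynamic panels with group-specific heterogeneity and spatially dependent errors. arXiv:1704.06613.
\bibitem[de Boor(2001)]{deBoor} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\bibitem[Demko et al.(1984)]{DMS} Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
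\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem[Dzemski and Okui(2021)]{DO} Dzemski, A. and Okui, R. (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Econom. Lett.} 203. arXiv:2008.04708.
\bibitem[Haimerl et al.(2025)]{HSW} Haimerl, P., Smeekes, S. and Wilms, I. (2025). Estimation of latent group structures in time-varying panel data models. arXiv:2503.23165.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Kumar and Kannan(2010)]{KK} Kumar, A. and Kannan, R. (2010). Clustering with spectral norm and the $k$-means algorithm. \emph{Proc. 51st IEEE FOCS}, 299--308.
\bibitem[Lerasle and Oliveira(2011)]{LO} Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.
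\bibitem[Liu et al.(2021)]{Liu} Liu, M., Yang, J., Liu, Y., Jia, B., Chen, Y.-F., Sun, L. and Ma, S. (2021). A fusion learning method to subgroup analysis of Alzheimer's disease. arXiv:2103.06363.
\bibitem[Lugosi and Mendelson(2020)]{LM} Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 925--965.
\bibitem[Ma and Huang(2017)]{MaHuang} Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.
\bibitem[Ndaoud(2022)]{Ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2096--2126.
\bibitem[Patton and Weller(2023)]{PW} Patton, A. J. and Weller, B. M. (2023). Testing for unobserved heterogeneity via $k$-means clustering. \emph{J. Bus. Econom. Statist.} 41, 737--751.
\bibitem[Rio(2017)]{Rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
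\bibitem[Shao and Yu(1996)]{SY} Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.
\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem[Su et al.(2019)]{SWJ} Su, L., Wang, X. and Jin, S. (2019). Sieve estimation of time-varying panel data models with latent structures. \emph{J. Bus. Econom. Statist.} 37, 334--349.
\bibitem[Tropp(2015)]{Tropp} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\bibitem[Vogt and Linton(2017)]{VL17} Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. \emph{J. R. Stat. Soc. B} 79, 5--27.
\bibitem[Vogt and Linton(2020)]{VL20} Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. \emph{J. Econometrics} 216, 305--325.
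\bibitem[Zhu and Qu(2018)]{ZhuQu} Zhu, X. and Qu, A. (2018). Cluster analysis of longitudinal profiles with subgroups. \emph{Electron. J. Stat.} 12, 171--193.
\end{thebibliography}

\end{document}
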